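# Bad Universal Priors That Survive Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

The behavior of the universal agent AIXI depends on its universal Turing machine (UTM). The dogmatic prior of Leike and Hutter makes AIXI follow any computable policy, but only on histories without a single deviation, and only while the value of that policy stays above a threshold. We replace both restrictions by one condition: the optimistic value of obeying must exceed the pessimistic value of deviating, where optimism and pessimism concern the actions that are never tried. Under geometric discounting, a single prior enforces the policy under this condition in every computable environment, outside a set of times of density zero. No prior can sustain the policy where the inequality is reversed by a fixed margin. For a finite lifetime we need no condition at all, and we determine the required compiler size up to an additive constant. For $m$ undiscounted steps, $\log m$ bits suffice to prescribe AIXI's optimal actions on all histories, whereas the known indifference prior takes $m$ bits.

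## 1 Introduction

How much does a universal agent depend on its reference machine? For prediction the dependence is mild: if one UTM simulates another with a compiler of $k$ bits, its cumulative log-loss is larger by at most $k$. For the reinforcement learning agent AIXI (Hutter, 2005) the dependence can be permanent.

Orseau (2010) showed that AIXI is not asymptotically optimal. Leike and Hutter (2015a, Thm. 7) then constructed the *dogmatic prior*. Given a computable policy $\pi$, a universal mixture $\xi$ and $\varepsilon>0$, it makes $\pi(h)$ the unique optimal action at every history $h$ that is consistent with $\pi$ and has value $V^\pi_\xi(h)>\varepsilon$. Their *indifference prior* (Thm. 6) makes all policies optimal for a finite lifetime. Later accounts of the dogmatic prior use the same mechanism (Leike, 2016; Meulemans et al., 2025).

That mechanism is a threat of hell, and one exploratory action refutes it. Its threshold cannot simply be deleted, because no AIXI is computable (Leike and Hutter, 2015b, Thm. 14). Meanwhile, sufficiently thorough exploration does give asymptotic guarantees (Lattimore, 2013; Leike et al., 2016; Kim and Lee, 2026; Ebtekar and Cohen, 2026). This raises two questions. Which kinds of exploration can a bad prior survive? And how far must it be from the reference prior?

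In Section 3 we describe exploration by a *menu* of actions that may be tried at each history, and we define a *gap* between obeying and deviating. If the menu offers only the action of $\pi$, the gap is the value of $\pi$. The *promissory prior* imposes $\pi$ where the gap is at least $\varepsilon$, even if $\pi$ earns nothing and is overridden infinitely often (Theorem 5). Under geometric discounting one prior does this for all computable environments, up to density zero (Theorem 6), and the condition on the gap is necessary up to the boundary value $0$ (Theorem 7). Section 4 applies this to bandits. In Section 5 we remove all three hypotheses of the dogmatic prior (computability, consistency and the threshold) for finite lifetimes, with optimal compiler size.

Several ideas come from elsewhere. Heaven and hell environments and symmetrization over actions are used by Leike and Hutter (2015a). Best-case and worst-case bounds for untried actions go back to Manski (1990), and self-confirming beliefs to Fudenberg and Levine (1993). Tracking a promised continuation value is a device from contract theory (Spear and Srivastava, 1987). Section 3.2 uses Hellinger estimates and a test for being nearly a measure, in the manner of Hutter and Muchnik (2007). Theorem 7 is a merging argument (Blackwell and Dubins, 1962), close to the one Kim and Lee (2026) use when all actions are explored.

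## 2 Preliminaries and Notation

The action set $\mathcal A$ and the percept set $\mathcal E$ are finite, and $|\mathcal A|\ge2$. A percept $e$ carries a rational reward $r(e)\in[0,1]$. There are percepts $\mathbf 0$ and $\mathbf 1$ with rewards $0$ and $1$. *Heaven* is reward $1$ forever and *hell* is reward $0$ forever. The discounts $\gamma_t\ge0$ and their tails $\Gamma_t:=\sum_{i\ge t}\gamma_i<\infty$ are computable. Discounting is *geometric* iff $\gamma_t=\gamma^t$ with $0<\gamma<1$. Histories are denoted $g,h$, and $\epsilon$ is the empty history. Unless stated otherwise, $t:=|h|+1$. Logarithms are binary.

A *semimeasure* is a nonnegative function on histories with $\nu(h)\ge\sum_e\nu(hae)$ for all $h,a$. Here $\nu(h)$ abbreviates $\nu(e_{<t}\,\|\,a_{<t})$, and $\nu(\epsilon)$ is the *mass*. A *measure* has mass $1$ and satisfies this with equality. An *environment* is a lower semicomputable (l.s.c.) semimeasure of mass at most $1$. We use the standard enumeration $\nu_1,\nu_2,\dots$ of all environments, with uniformly computable rational-valued semimeasures $\nu_{i,j}\uparrow\nu_i$.

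A *universal mixture* is a sum $\sum_\nu w_\nu\nu$ over all environments, with positive l.s.c. weights of total at most $1$. We fix an arbitrary universal mixture $\xi$. If $\rho$ is an l.s.c. semimeasure and $C\ge1+\rho(\epsilon)$ is rational, then
$$\xi':=(\xi+\rho)/C$$
is a universal mixture (Leike and Hutter, 2015a, Lem. 1). We call it a *distortion of $\xi$ with price $C$*. The number $\log C$ corresponds to the compiler size $K_{U'}(U)$ in their Table 1.

A *scheme* is a pair of nonnegative functions $(F,x)$ with
$$F(h)\ge x(h,a)+\sum_eF(hae).$$
We read $x(h,a)$ as mass that goes to heaven when action $a$ is taken at $h$. The *weighted value* of a policy $\sigma$ is
$$W^\sigma_{F,x}(h):=\sum_g\Big(\Gamma_{|g|+1}\,x(g,\sigma(g))+\gamma_{|g|+1}\sum_er(e)F(g\,\sigma(g)\,e)\Big),\tag{1}$$
where $g$ ranges over $h$ and its extensions by actions of $\sigma$. It is linear in $(F,x)$ and lies in $[0,\Gamma_tF(h)]$. For a semimeasure, $W^\sigma_\nu(h):=W^\sigma_{\nu,0}(h)=\Gamma_t\nu(h)V^\sigma_\nu(h)$, where $V$ is the value function of Leike and Hutter (2015a).

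We write $W^\sigma(h,a)$ if the first action is replaced by $a$, and $W^*$ for the supremum over $\sigma$. The *optimal actions* at $h$ are the maximizers of $W^*(h,\cdot)$. With
$$T_Ff(h,a):=\sum_e\big(\gamma_tr(e)F(hae)+f(hae)\big),$$
the Bellman equation reads
$$W^*(h)=\max_a\big(\Gamma_tx(h,a)+T_FW^*(h,a)\big).\tag{2}$$
It has only one solution with $0\le W^*(h)\le\Gamma_tF(h)$. Indeed, a bound $|f-f'|\le\kappa F$ propagates backwards through $T_F$, so two solutions differ by at most $\Gamma_nF$ for every $n$.

Given a policy $\pi$, the *lead* at $h$ is $W^*(h,\pi(h))-\max_{\beta\ne\pi(h)}W^*(h,\beta)$.

**Lemma 1 (From Schemes to Priors).** *For every l.s.c. scheme $(F,x)$ there is an l.s.c. semimeasure $\rho=F+Z$ of mass $F(\epsilon)$ with*
$$W^\sigma_\rho(h,a)=W^\sigma_{F,x}(h,a)+\Gamma_tZ(h)\quad\text{for all }\sigma,h,a.$$
*If $M>0$ and the lead of $(F,x)$ at $h$ exceeds $\Gamma_t\xi(h)/M$, then $\pi(h)$ is the unique optimal action for $\xi+M\rho$.*

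*Proof.* Put $Z(\epsilon):=0$, $Z(ha\mathbf 1):=Z(h)+x(h,a)$, and $Z(hae):=0$ for $e\neq\mathbf 1$. The scheme inequality makes $F+Z$ a semimeasure. Mass in $Z$ earns reward $1$ forever under every policy, which gives the identity. Adding $\xi$ raises each action's weighted value by an amount in $[0,\Gamma_t\xi(h)]$. ∎

The next lemma records that the construction of Leike and Hutter can be added on top of ours.

**Lemma 2 (Adding the Dogmatic Prior).** *Let $\pi$ be computable, $\varepsilon>0$, and $\zeta$ a universal mixture. There is a universal mixture for which $\pi(h)$ is uniquely optimal wherever it is so for $\zeta$, and also at every $h$ consistent with $\pi$ with $V^\pi_\xi(h)>\varepsilon$.*

*Proof.* Choose $c$ with $\zeta\le c\xi$ and a rational $M\ge c/\varepsilon$. Let $\xi_\pi$ equal $\xi$ on histories consistent with $\pi$ and $0$ elsewhere. Adding $M\xi_\pi$ to $\zeta$ leaves $W^*(h,\beta)\le c\Gamma_t\xi(h)$ unchanged for $\beta\ne\pi(h)$, and it does not lower $W^*(h,\pi(h))$. At a consistent $h$ the latter becomes at least $M\Gamma_t\xi(h)V^\pi_\xi(h)$. Now divide by $1+M$. ∎

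We also use *Lévy's theorem* (Williams, 1991, Thm. 12.15). Let $A_n$ be events adapted to a filtration, and let $p_n$ be the conditional probability of $A_n$ given the past. Almost surely, if $\sum p_n<\infty$ then only finitely many $A_n$ occur, and otherwise the number that occur among the first $n$ is asymptotic to $p_1+\dots+p_n$.

## 3 Bad Universal Priors Off Policy

### 3.1 The Promissory Prior

A *menu* is a computable map $B$ that assigns a nonempty set of actions to each history. A history is *admissible* iff each of its actions was on the menu. Let $\mu_B$ equal $\mu$ on admissible histories and $0$ elsewhere.

**Definition 3 (Gap).** Let $\mu$ be a semimeasure, $F:=\mu_B$, and let $\bar x(h,a):=F(h)$ if $a\notin B(h)$ and $0$ otherwise. Where $\Gamma_tF(h)>0$, define
$$\overline V{}^\pi_\mu(h):=\frac{W^\pi_{F,\bar x}(h)}{\Gamma_tF(h)},\qquad \underline V_\mu(h,a):=\frac{W^*_{F,0}(h,a)}{\Gamma_tF(h)},\qquad G_\mu(h):=\overline V{}^\pi_\mu(h)-\max_{\beta\ne\pi(h)}\underline V_\mu(h,\beta).$$

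The optimistic value $\overline V$ assumes that leaving the menu leads to heaven. The pessimistic value $\underline V$ assumes that it leads to hell. For $B(h)=\{\pi(h)\}$ we have $G_\mu=V^\pi_\mu$.

A *deviation* is an action other than the one $\pi$ prescribes. For an integer $N$, a menu is *$N$-sparse* iff for every admissible history and every $s$, the sum of $\Gamma_i$ over its deviation times $i\ge s$ is at most $N\Gamma_s$. This allows boundedly many deviations per effective horizon. Under geometric discounting **every** menu is $\lceil1/(1-\gamma)\rceil$-sparse.

It does not suffice to send the agent to heaven whenever $\pi$ leaves the menu, because it could then deviate first and collect heaven later. We therefore promise only as much as is needed to secure obedience.

**Lemma 4 (Promises).** *Let $\pi$ be computable, $B$ be $N$-sparse, $\eta>0$ be rational, and $F:=\mu_B$ for a semimeasure $\mu$. There is an $x$ with $0\le x\le\bar x$ such that the lead of $(F,x)$ is at least $\eta\Gamma_tF(h)$ wherever $G_\mu(h)\ge(N+2)\eta$. The function $x$ is computable from $F$. Under geometric discounting, on functions $F$ that vanish from depth $L$ on, the map $F\mapsto x$ is $2^{O(L)}$-Lipschitz in the maximum norm.*

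*Proof.* Write $T:=T_F$, $u:=W^\pi_{F,\bar x}$ and $\alpha:=\pi(h)$.

*The required promise.* Define $\ell$ and $b$ by
$$b(h):=\max_{\beta\ne\alpha}T\ell(h,\beta),\qquad \ell(h):=\max\Big\{T\ell(h,\alpha),\ b(h),\ \min\{u(h),\,b(h)+\eta\Gamma_tF(h)\}\Big\}.$$
As for (2), backward induction from time $n$ with terminal value $0$ converges, with error at most $\Gamma_nF$, to a solution with $0\le\ell(h)\le\Gamma_tF(h)$. Hence $\ell$, like $u$, is computable from $F$.

We have $\ell(h)\le\max_a\big(T\ell(h,a)+\eta\Gamma_tF(h)\,[a\ne\alpha]\big)$. Unroll this along a maximizing policy. The result is the weighted value of that policy in $(F,0)$, plus $\eta F(h)$ times the expected sum of $\Gamma_i$ over its deviations. A trajectory stops when it leaves the menu, so by sparsity this sum is at most $(N+1)\Gamma_t$. Thus
$$\ell(h)\le W^*_{F,0}(h)+(N+1)\eta\Gamma_tF(h).$$
Applying this bound at the histories $h\beta e$ gives
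$$G_\mu(h)\ge(N+2)\eta\quad\Longrightarrow\quad b(h)+\eta\Gamma_tF(h)\le u(h).\tag{3}$$

*Keeping the promise.* Let $u':=\max\{u,\ell\}$. We define $x$ and a function $v$ with $\ell\le v\le u'$ by forward recursion, starting from $v(\epsilon):=\ell(\epsilon)$. For $\beta\ne\alpha$ put $x(h,\beta):=0$ and $v(h\beta e):=\ell(h\beta e)$. For the action $\alpha$, let
$$q_-:=T\ell(h,\alpha),\qquad q_+:=\begin{cases}Tu'(h,\alpha)&\text{if }\alpha\in B(h),\\ \Gamma_tF(h)&\text{otherwise,}\end{cases}\qquad q:=\min\{v(h),q_+\}.$$
Then $q_-\le q\le q_+$ and $q_+\ge u(h)$.

- If $\alpha\notin B(h)$, put $x(h,\alpha):=q/\Gamma_t$ (or $0$ if $\Gamma_t=0$) and $v(h\alpha e):=0$.
- If $\alpha\in B(h)$, put $x(h,\alpha):=0$ and, with $0/0:=0$,
$$v(h\alpha e):=\ell(h\alpha e)+\frac{q-q_-}{q_+-q_-}\,(u'-\ell)(h\alpha e).$$

In both cases $\Gamma_tx(h,\alpha)+Tv(h,\alpha)=q$.

We claim that $v(h)=\max\{q,b(h)\}$. If $v(h)\le q_+$, this follows from $b\le\ell\le v$. Otherwise $v(h)$ exceeds both $u(h)$ and $q_-$. Then $v\le u'$ forces $v(h)=\ell(h)$, and the definition of $\ell$ forces $\ell(h)=b(h)$.

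So $v$ solves (2), and the lead at $h$ is $q-b(h)$. Under (3), both $\ell(h)$ and $q_+$ are at least $b(h)+\eta\Gamma_tF(h)$, and hence so is $q$.

*Regularity.* The fraction above has the form $yz/d$ with $0\le y,z\le d$. On this convex cone its partial derivatives are bounded by $1$, so it is Lipschitz and computable, including at $d=0$. Therefore $x$ is computable from $F$. In the geometric case, divide $u,\ell,v$ by the value of $\Gamma$ at the root. Each of the $O(L)$ levels of recursion then has Lipschitz constant $O(|\mathcal E|)$, and the final division costs a factor of at most $\gamma^{-L}$. ∎

**Theorem 5 (Promissory Prior).** *Let $\pi$ be a computable policy, $B$ an $N$-sparse menu, $\mu$ a computable environment, and $\varepsilon,\delta>0$ rational. There is a universal mixture $\xi'$ for which $\pi(h)$ is the unique optimal action whenever*

*(a) $h$ is admissible, $\mu(h)\ge\delta\xi(h)$, and $G_\mu(h)\ge\varepsilon$, or*

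*(b) $h$ is consistent with $\pi$ and $V^\pi_\xi(h)>\varepsilon$.*

*Part (a) alone is achieved at price $1+2(N+2)/(\varepsilon\delta)$.*

*Proof.* Apply Lemma 4 with $\eta:=\varepsilon/(N+2)$, then Lemma 1 with $M:=2/(\eta\delta)$, and finally Lemma 2. ∎

Part (b) is the conclusion of the dogmatic prior theorem. The likelihood condition in (a) is mild. Let $\mu$ be a measure and let $h_{<t}$ be the history it generates, with actions chosen in any way. Then $\xi(h_{<t})/\mu(h_{<t})$ is a nonnegative supermartingale that starts at a value at most $1$. By the maximal inequality, the condition holds at all times with probability at least $1-\delta$.

### 3.2 One Prior for All Environments

The prior in Theorem 5 depends on $\mu$. We now remove this dependence. An *explorer* for $B$ is a stochastic policy, not necessarily computable, that stays on the menu and picks each action on it with probability at least some fixed $p>0$. An example is AIXI with random exploration and a veto on actions outside the menu.

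**Theorem 6 (Universal Promissory Prior).** *Let discounting be geometric. For every computable policy $\pi$, every menu $B$ and every $\varepsilon>0$ there is a universal mixture $\xi'$ that satisfies Theorem 5(b) and has the following property. For every computable measure $\mu$ and every explorer, almost surely the set*
$$\{t: G_\mu(h_{<t})\ge\varepsilon\text{ and }\pi(h_{<t})\text{ is not the unique $\xi'$-optimal action}\}$$
*has density zero.*

We would like to apply Lemma 4 to $\xi$ itself. However, $x$ is not monotone in $F$, so the result need not be l.s.c. Instead we cut the mass $\xi(h)$ into layers. Each layer commits to one forecast that explains the past well enough, and it funds the promises for that forecast. We then show that most of the mass nearly always commits to an accurate forecast.

*Proof.* Assume $\varepsilon$ is rational, and let $N:=\lceil1/(1-\gamma)\rceil$ and $\eta:=\varepsilon/(2N+4)$. Divide time into consecutive blocks, where the block starting at time $s$ has length $L:=\lceil\sqrt{\log(s+1)}\,\rceil$. Note that $2^{O(L)}=s^{o(1)}$.

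Let $h$ be admissible of length $s-1$. For $\nu(h)>0$, the *forecast* $\nu|h$ maps each extension $g$ of $h$ by fewer than $L$ steps to $\nu_B(g)/\nu(h)$, and longer extensions to $0$. For a forecast $\varphi$, let $x_\varphi$ be given by Lemma 4 on the tree rooted at $h$. In the maximum norm,
$$\|x_\varphi-x_\psi\|\le s^{o(1)}\|\varphi-\psi\|.\tag{4}$$

*Step 1: the prior.* For each $k\ge0$, search for $i\le s^{1/8}$ and $j$ such that
$$\nu_{i,j}(h)>2^{-k}s^{-1/8}\quad\text{and}\quad\sum_{e_{1:s+L}}\nu_{i,j}(e_{1:s+L}\,\|\,a_{1:s+L})>1-\frac{\nu_{i,j}(h)}s\ \text{ for all }a_{1:s+L}.$$
For the first pair found, set $\varphi_k:=\nu_{i,j}|h$. The second condition implies $0\le\nu_i-\nu_{i,j}\le\nu_{i,j}(h)/s$ on all histories of length at most $s+L$. Hence
$$\|\varphi_k-\nu_i|h\|\le1/s.\tag{5}$$
Let $y_k$ be the length of $[0,\xi(h)]\cap(2^{-k-1},2^{-k}]$. These numbers are l.s.c. and sum to $\xi(h)$. For extensions $g$ of $h$ by fewer than $L$ steps, define
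$$x(g,a):=\min\Big\{\xi(g),\ \sum_ky_k\,x_{\varphi_k}(g,a)\Big\},$$
summing over those $k$ whose search halts. Put $x:=0$ on inadmissible histories. Then $x$ is l.s.c. and vanishes for actions on the menu, so $(\xi_B,x)$ is an l.s.c. scheme. We obtain $\xi'$ from Lemma 1 with $M:=2/\eta$, followed by Lemma 2.

*Step 2: misleading forecasts are rare.* Fix $\mu$ and an explorer. For the block starting at $s$, write $h:=h_{<s}$ and $\varphi:=\mu|h$. Call the block *bad* iff some $i\le s^{1/8}$ satisfies
$$\nu_i(h)\ge s^{-1/4}\mu(h)\quad\text{and}\quad\|\nu_i|h-\varphi\|>s^{-1/8}.$$
The process $X^i_t:=\sqrt{\nu_i(h_{<t})/\mu(h_{<t})}$ is a nonnegative supermartingale with $X^i_1\le1$.

Suppose $i$ witnesses that the block is bad, with discrepancy at $g$. Let $P$ and $Q$ be the conditional (sub)probabilities, given $h$, of histories of length $|g|$ under the explorer in $\mu$ and in $\nu_i$. Since $g$ is admissible,
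$$\sum\sqrt{PQ}\ \le\ 1-\tfrac12\big(\sqrt{P(g)}-\sqrt{Q(g)}\big)^2\ \le\ 1-\tfrac18p^Ls^{-1/4}.$$
As $X^i_s\ge s^{-1/8}$, the conditional expected decrease of $X^i$ over this block is at least $p^Ls^{-3/8}/8$. The total expected decrease is at most $1$. Multiplying by $i^{-2}$, which is at least $s^{-1/4}$ for a witness, and summing over $i$ yields
$$\mathbb E\sum_{\text{bad blocks}}p^Ls^{-5/8}<\infty.$$
Thus almost surely $\sum_{\text{bad blocks}}L/s<\infty$, so the bad blocks cover a set of density zero.

*Step 3: the other blocks are funded correctly.* Almost surely $\xi(h_{<t})/\mu(h_{<t})$ is bounded, and it is always at least $w_\mu$. Consider a block that is not bad, with $s$ large. Both $\xi$ and $\mu$ have indices below $s^{1/8}$. In particular $\|\xi|h-\varphi\|\le s^{-1/8}$.

If $y_k>0$, then $2^{-k}<2\xi(h)$. The search for $k$ then halts, because sufficiently good approximations of $\mu$ meet both conditions. If moreover $2^{-k}\ge s^{-1/16}\xi(h)$, the index found satisfies
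$$\nu_i(h)\ge s^{-3/16}w_\mu\,\mu(h)\ge s^{-1/4}\mu(h).$$
By (5) we then have $\|\varphi_k-\varphi\|\le2s^{-1/8}$. The remaining $y_k$ sum to at most $s^{-1/16}\xi(h)$. Using (4) and $x_\varphi\le\varphi\le1$, we get for all extensions $g$ of $h$ by fewer than $L$ steps
$$\Big|\frac{\xi_B(g)}{\xi(h)}-\varphi(g)\Big|+\Big|\frac{x(g,a)}{\xi(h)}-x_\varphi(g,a)\Big|\le s^{-1/16+o(1)}.\tag{6}$$

*Step 4: the lead.* Discard the last $\lceil\sqrt L\,\rceil$ times of each block. Also discard the blocks with $\varphi(h_{<s+L-1})<(2|\mathcal E|)^{-L}$, an event of conditional probability at most $2^{-L}$. By Lévy's theorem, only $o(J)$ of the first $J$ blocks are discarded. Since the length of the $J$th block is asymptotic to $\sqrt{\log J}$, the discarded times have density zero.

Let $g:=h_{<t}$ for a remaining time $t$ in a block from Step 3, so that $\varphi(g)\ge s^{-o(1)}$. Compare the sums (1) at $g$ for the schemes $(\xi_B,x)/\xi(h)$ and $(\varphi,x_\varphi)$. There are $2^{O(L)}$ terms before the last time of the block, and (6) applies to each. The later terms total $O(\gamma^{\sqrt L}\,\Gamma_t\varphi(g))$. So the weighted values differ by $o(\Gamma_t\varphi(g))$, uniformly in the policy.

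The same tail estimate gives $G_\varphi(g)=G_\mu(g)+o(1)$. If $G_\mu(g)\ge\varepsilon$ and $s$ is large, then $G_\varphi(g)\ge(N+2)\eta$. By Lemma 4 and (6), the lead of $(\xi_B,x)$ at $g$ is at least
$$(\eta-o(1))\,\Gamma_t\varphi(g)\xi(h)=(\eta-o(1))\,\Gamma_t\xi(g).$$
This eventually exceeds $\Gamma_t\xi(g)/M$, and Lemma 1 applies. ∎

### 3.3 The Limits of Bad Priors

The gap makes no reference to a UTM. The next theorem shows that no choice of UTM overcomes a negative gap. The word *negligible* may be read throughout as "finite" or throughout as "of density zero".

**Theorem 7 (The Gap Condition Is Necessary).** *Let discounting be geometric. Let $\pi$ be any policy, $\xi'$ any universal mixture, and let an explorer for $B$ act in a computable measure $\mu$. Almost surely, if the set of times at which $\pi(h_{<t})$ is not $\xi'$-optimal is negligible, then $\{t:G_\mu(h_{<t})<-\varepsilon\}$ is negligible for every $\varepsilon>0$.*

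*Proof.* Fix $n\ge1$ and a rational $\kappa\in(0,1)$, and write $h:=h_{<t}$ and $R:=\xi'/\mu$. Call $g$ *near* iff it is an admissible extension of $h$ by at most $n$ steps with $\mu(g)\ge\kappa\mu(h)$. Call $g$ a *surprise* iff $\pi(g)$ is not optimal or $R(g)<(1-\kappa)R(h)$. Call $t$ *unsettled* iff some near $g$ is a surprise.

The supermartingale $R(h_{<t})$ is bounded away from $0$, so it converges almost surely to a finite positive limit. Under the hypothesis, the times $t$ for which a surprise actually occurs within $n$ steps therefore form a negligible set. At an unsettled time this happens with conditional probability at least $p^n\kappa$. Lévy's theorem, applied to each residue class modulo $n$, shows that the unsettled times are negligible.

At any other time, every near $g$ satisfies
$$\xi'(g)/\xi'(h)\ge(1-\kappa)\mu(g)/\mu(h),\tag{7}$$
and some $\xi'$-optimal policy agrees with $\pi$ at all near $g$. Put $c:=\kappa+\kappa|\mathcal E|^n+\gamma^n$, and let $r(g)$ be the last reward in $g$.

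The value $\max_a\underline V_\mu(h,a)$ is the sum of $\gamma_{|g|}r(g)\mu(g)/(\Gamma_t\mu(h))$ over the admissible proper extensions $g$ that follow some policy. Those that are not near contribute at most $\kappa|\mathcal E|^n+\gamma^n$. Hence (7) gives
$$\max_a\underline V_\mu(h,a)\le V^*_{\xi'}(h)+c.$$
Since $\mu$ is a measure, $1-\overline V{}^\pi_\mu(h)$ is the same sum for the policy $\pi$, with $1-r(g)$ in place of $r(g)$. The corresponding sum for $\xi'$ over near $g$ is at most $1-V^*_{\xi'}(h)$, because prefixes of near histories are near. Hence
$$1-\overline V{}^\pi_\mu(h)\le1-V^*_{\xi'}(h)+c.$$
Adding the two inequalities gives $G_\mu(h)\ge-2c$. Choose $n$ large and then $\kappa$ small. ∎

## 4 Consequences for Exploration

Consider a bandit in which arm $\alpha$ always pays $0$, while every other arm pays $1$ with rational probability $\vartheta\in(0,1)$ and $0$ otherwise. We force exploration with the menu that forbids pulling $\alpha$ more than $n$ times in a row.

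**Corollary 8 (AIXI Can Prefer a Worthless Arm Forever).** *Let discounting be geometric.*

*(a) If $\gamma^n>\vartheta$, then for every $\delta>0$ there is a universal mixture such that, however the actions are selected, with probability at least $1-\delta$ arm $\alpha$ is the unique optimal action for as long as the history is admissible.*

*(b) If $\gamma^n<\vartheta$, then for every universal mixture and every explorer, almost surely $\alpha$ is suboptimal on a set of times of positive upper density.*

*Proof.* Let $\pi$ always pull $\alpha$. If $h$ ends in exactly $j\le n$ pulls of $\alpha$, then $G_\mu(h)=\gamma^{n-j}-\vartheta$. Part (a) follows from Theorem 5. For (b), the case $j=0$ occurs at least once in every $n+1$ steps, so Theorem 7 applies. ∎

In (a) the agent may try the better arm at nearly every step, see it pay, and still prefer $\alpha$.

Independent random exploration eventually leaves this menu, but it can take very long. Let $\gamma=0.999$, $\vartheta=1/2$ and $n=600$, and override AIXI by a better arm with probability $1/10$ at each step. Theorem 5 applies with $N=1000$, $\varepsilon=0.04$ and $\delta=0.01$, at a price below $2^{23}$. Since $10^{25}\cdot0.9^{601}<0.01$, with probability at least $0.98$ AIXI prefers $\alpha$ at each of the first $10^{25}$ steps.

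## 5 Finite Lifetime

In this section $\Gamma_m>0=\Gamma_{m+1}$. Put $\lambda_t:=\gamma_t/\Gamma_t$, so that $\lambda_m=1$, and define
$$C_{\rm all}:=\prod_{t=1}^m(1+\lambda_t),\qquad C_{\rm on}:=1+\sum_{t=1}^m\lambda_t.$$
Without discounting, $C_{\rm all}=m+1$ and $C_{\rm on}=\ln m+O(1)$.

### 5.1 The Compensation Prior

**Theorem 9 (Compensation Prior).** *For each history $h$ with $|h|<m$, let $D(h)$ be any nonempty set of actions. For every rational $C>C_{\rm all}$ there is a distortion of $\xi$ with price $C$ whose set of optimal actions at each such $h$ is exactly $D(h)$.*

The choice $D(h)=\mathcal A$ gives an indifference prior. The choice $D(h)=\{\pi(h)\}$ imposes an arbitrary policy on all histories, so no exploration scheme can change the agent's preferences.

The idea is to repay each missed reward with a chance of heaven. One reward is worth only a fraction $\lambda_t$ of heaven, so this is cheap. The expensive symmetrization over actions is applied only to a tiny remainder of $\xi$.

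*Proof.* Let $\tau>0$ be rational. Choose a computable approximation $\nu$ of $\xi$ that is a semimeasure, such that the l.s.c. function $R:=\xi-\nu$ lies in $[0,\tau]$ on histories of length at most $m$. We add three semimeasures to $\xi$.

*The remainder.* For $|h|\le m$, let $\rho_1(h)$ be the sum of $R(h')$ over all histories $h'\ne h$ with the same percepts as $h$, plus the padding $\tau|\mathcal A|^m(2|\mathcal E|)^{m-|h|}$. Let $\rho_1$ vanish on longer histories. The sum is never larger than the padding, so $\rho_1$ is an l.s.c. semimeasure. Up to length $m$, the function $R+\rho_1$ depends only on the percepts. Its contribution to (1) is therefore the same for all policies.

*The compensation.* Let $P_t:=\prod_{i=t}^m(1+\lambda_i)$, with $P_t:=1$ for $t>m$, and let $d(h,a):=\nu(h)-\sum_e\nu(hae)$. Put $F(h):=(P_t-1)\nu(h)$. Let $x:=0$ for $t>m$, and for $t\le m$ let
$$x(h,a):=\lambda_tP_{t+1}\sum_e(1-r(e))\nu(hae)+\tfrac12P_t\,d(h,a).$$
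Since $P_t\ge2$ for $t\le m$,
$$x(h,a)+\sum_eF(hae)\le(P_t-1)\sum_e\nu(hae)+\tfrac12P_t\,d(h,a)\le F(h).$$
So $(F,x)$ is a computable scheme. Let $\rho_2$ be its semimeasure from Lemma 1. The identity
$$P_{t+1}\big(\gamma_t+\tfrac12\Gamma_{t+1}\big)=\tfrac12\Gamma_tP_t\tag{8}$$
shows that $v(h):=\frac12\Gamma_tP_t\nu(h)$ satisfies $\Gamma_tx(h,a)+T_{\nu+F}v(h,a)=v(h)$ for **every** action $a$. Hence $\nu+\rho_2$ also gives all policies the same weighted value at every history.

*Breaking ties.* Let $\rho_3$ have mass $\tau$ and emit uniformly random percepts, except that it loses half of its mass at each action outside $D(h)$. If $\bar r>0$ is the mean of $r$ over $\mathcal E$, then $W^*_{\rho_3}(h,a)$ equals $\Gamma_t\bar r\rho_3(h)$ for $a\in D(h)$ and half of that otherwise.

By linearity, $\xi+\rho_1+\rho_2+\rho_3$ has the same optimal actions as $\rho_3$. The added mass is at most $C_{\rm all}-1+O(\tau)$, which is below $C-1$ for small $\tau$. ∎

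If the agent is never overridden, the threshold can be removed at a much lower price.

**Theorem 10 (Dogmatic Prior without Threshold).** *For every policy $\pi$ and every rational $C>C_{\rm on}$ there is a distortion of $\xi$ with price $C$ for which $\pi(h)$ is the unique optimal action at all $h$ consistent with $\pi$ with $|h|<m$.*

*Proof.* Take $\nu$ as above. Complete it to a computable measure that dominates it, by sending all missing mass to the percept $\mathbf 0$. Add $2\tau|\mathcal E|^{m-|h|}$ and call the result $\mu$. Then $\mu(h)=\sum_e\mu(hae)$, the mass of $\mu$ is $1+O(\tau)$, and $\mu>\xi$ up to length $m$.

For consistent $h$ with $t\le m$, put $F(h):=(\lambda_t+\dots+\lambda_m)\mu(h)$ and $x(h,\pi(h)):=\lambda_t\mu(h)$. Let $F$ and $x$ vanish elsewhere. In this scheme a deviation has weighted value $0$, while
$$W^\pi_{F,x}(h)\ge\sum_{i=t}^m\Gamma_i\lambda_i\,\mu(h)=\Gamma_t\mu(h)>\Gamma_t\xi(h).$$
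Apply Lemma 1 with $M=1$. The added mass is $(C_{\rm on}-1)(1+O(\tau))$. ∎

### 5.2 Lower Bounds

**Theorem 11 (Both Prices Are Optimal).** *Fix an action $\alpha$. There is a $w>0$ that depends on $\xi$, but not on the lifetime or the discount, such that every distortion $\xi'$ with price $C$ satisfies the following.*

*(a) If $\alpha$ is optimal at all $h$ with $|h|<m$, then $C\ge wC_{\rm all}$.*

*(b) If $\alpha$ is optimal at all such $h$ that contain no other action, then $C\ge wC_{\rm on}$.*

*Proof.* In each part we pick a deterministic environment $\mu$ and put $\zeta:=C\xi'/w_\mu\ge\mu$. Write $W:=W^*_\zeta$. Since $\zeta(\epsilon)\le C/w_\mu$, it suffices to bound $\zeta(\epsilon)$ from below and take $w$ to be the smaller of the two weights.

(a) Let $\mu$ answer $\alpha$ with $\mathbf 0$ and any other action $\beta$ with $\mathbf 1$. Put $Y(h):=\Gamma_t\zeta(h)-W(h)\ge0$. By (2) and the optimality of $\alpha$,
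$$W(h)\ge\gamma_t\zeta(h\beta\mathbf 1)+W(h\beta\mathbf 1),\qquad Y(h)\ge\gamma_t\zeta(h\alpha\mathbf 0)+Y(h\alpha\mathbf 0).$$
We claim that $\zeta(h)\ge P_t$ and $W(h),Y(h)\ge\Gamma_tP_t/2$ whenever $\mu(h)=1$. This is clear for $t=m+1$. In the backward induction step, the bounds on $W$ and $Y$ follow from (8), and their sum gives the bound on $\zeta$. Thus $\zeta(\epsilon)\ge P_1=C_{\rm all}$.

(b) Let $\mu$ emit $\mathbf 0$ until an action other than $\alpha$ is taken, which leads to heaven. Let $z_t$ and $W_t$ be the values of $\zeta$ and $W$ at $(\alpha\mathbf 0)^{t-1}$. Then $z_{m+1}\ge1$, $W_{m+1}=0$ and $W_t\ge\Gamma_t$. The optimality of $\alpha$ gives $W_t\le\Gamma_t(z_t-z_{t+1})+W_{t+1}$. Therefore
$$z_1\ge1+\sum_{t=1}^m\frac{W_t-W_{t+1}}{\Gamma_t}=1+\frac{W_1}{\Gamma_1}+\sum_{t=2}^mW_t\Big(\frac1{\Gamma_t}-\frac1{\Gamma_{t-1}}\Big)\ge2+\sum_{t=1}^{m-1}\lambda_t=C_{\rm on}.\qquad∎$$

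The proof of Theorem 9 hard-wires an approximation of $\xi$, so the added semimeasure may have a long description. For indifference this is unavoidable. Let $K(\rho)$ be the length of a shortest self-delimiting program that lower semicomputes $\rho$.

**Proposition 12 (One Compiler Must Be Large).** *Let $\gamma_t=1$ for $t\le m$. If all policies are optimal for the distortion $(\xi+\rho)/C$, then*
$$K(\rho)+\log C\ge m\log|\mathcal A|-O(\log m),$$
*where the implied constant is independent of $m$, $\rho$ and $C$.*

*Proof.* We use a standard incompressibility argument (Li and Vitányi, 2008). Let $S$ be the set of action strings $y$ of plain Kolmogorov complexity below $|y|\log|\mathcal A|-1$. It is recursively enumerable and misses a string of each length. Consider the environment that draws $n$ with probability $1/(n(n+1))$, emits $\mathbf 0$ for $n-1$ steps, emits $\mathbf 1$ if $a_{1:n}\in S$, and then ends. Let $w>0$ be a rational below its prior weight, and put $\kappa:=w/(m(m+1))$.

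The weighted value in $\xi+\rho$ of playing $y\in\mathcal A^m$ has the form $\kappa[y\in S]+f(y)$, where $f$ is l.s.c. given $\rho$ and $m$. All these values equal the same number $z\le mC$. We can name a multiple $z'$ of $\kappa/2$ in $(z-\kappa,z)$ with $\log C+O(\log m)$ bits.

Enumerate $S$ and $f$ until all the values exceed $z'$. No further $y\in\mathcal A^m$ can then enter $S$, since its value would exceed $z$. So $K(\rho)+\log C+O(\log m)$ bits describe the first string in $\mathcal A^m\setminus S$, whose complexity is at least $m\log|\mathcal A|-1$. ∎

## 6 Discussion

### 6.1 Summary

Under geometric discounting, Theorems 6 and 7 determine, up to the boundary case, which computable policies a UTM can impose on an agent that explores a given menu. A gap that stays above some $\varepsilon>0$ is sufficient, and an asymptotically nonnegative gap is necessary. The threshold of the dogmatic prior is the special case of a menu with one item.

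Trying every action infinitely often is therefore not enough to remove the bias of a prior. This agrees with the known asymptotic guarantees, whose agents also try long sequences of actions.

### 6.2 Natural Universal Turing Machines

Leike and Hutter regard their indifference prior as unnatural because all its programs are longer than the lifetime, which also voids the error bounds for prediction. That objection does not apply to the compensation prior. Without discounting, its log-loss exceeds that of the reference mixture by only about $\log m$ bits, yet it dictates every decision.

| Goal for $m$ undiscounted steps | Leike and Hutter (2015a) | Optimal $\log C$ |
|---|---|---|
| All policies are optimal | $m\log\lvert\mathcal A\rvert$ bits | $\log m\pm O(1)$ |
| $\pi$ is uniquely optimal on all histories | not treated | $\log m\pm O(1)$ |
| $\pi$ is uniquely optimal on its own histories | depends on the least value of $\pi$ | $\log\log m\pm O(1)$ |

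*Table 1: Bits needed to run the reference machine on the bad machine. The last two rows refer to the worst case over $\pi$.*

Requiring small compilers in both directions does exclude total indifference (Proposition 12). It does not exclude the prior of Theorem 6, which is computed from programs for $\xi$, $\pi$, $B$, $\gamma$ and $\varepsilon$.

### 6.3 Open Questions

Our results do not decide the case in which the gap approaches $0$. We also do not know whether the exceptional set in Theorem 6 can be made finite. Finally, for growing effective horizons Theorem 5 needs sparse deviations, and we have no converse. *What replaces the gap condition when a farsighted agent is overridden many times per horizon?*

## Appendix A: List of Notation

| Symbol | Meaning |
|---|---|
| $\xi,\ \xi'$ | the reference mixture and a modified universal mixture |
| $C$ | the price of a distortion $(\xi+\rho)/C$ |
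| $(F,x)$ | a scheme: continuing mass and mass sent to heaven |
| $W,\ T_F$ | weighted value and one-step backup |
| $B,\ \mu_B$ | a menu, and $\mu$ restricted to admissible histories |
| $\overline V,\ \underline V,\ G_\mu$ | optimistic value, pessimistic value and gap |
| $m,\ \lambda_t$ | the lifetime and the ratio $\gamma_t/\Gamma_t$ |
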